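# The Sharp Smallness Threshold for Controllability of Neutral Stochastic Integro-Differential Equations Driven by Fractional Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufoussi and Mouchtabih (2018) proved exact controllability, by controls that need not be adapted, for neutral integro-differential equations with additive fractional noise. They assume that the linear part is exactly controllable and that the Lipschitz constants satisfy a smallness condition. We determine how far this condition can be weakened when the neutral term is a contraction. We give an explicit function of the same constants such that every system is controllable when its value is below 1. When its value is above 1, we construct an uncontrollable finite-dimensional linear system with those constants. The value 1 is left open. For unitary groups without memory or delay we find a different threshold in an explicit range of the constants, and there the harmonic oscillator is extremal.

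## 1. Introduction

Exact controllability of a semilinear system is often deduced from that of its linear part. One inverts the linear control operator and solves a fixed point problem, as in Quinn and Carmichael (1985), usually at the price of a smallness condition on the nonlinear terms. For neutral equations driven by fractional Brownian motion, Ahmed (2015) and Lakhel (2016) used fixed point arguments when $H>1/2$, and Boufoussi and Mouchtabih (2018) treated $H<1/2$. A second approach, found in Lasiecka and Triggiani (1991) and Zhang (2000), starts from estimates that hold uniformly for the linearized systems. For a given pair of matrices, Eising (1984) computed the distance to uncontrollability. To our knowledge, the best smallness condition for neutral equations with memory has not been determined, even in the absence of noise.

We answer this question for the system of Boufoussi and Mouchtabih (2018). With $z(t)=x(t)+g(t,x(t-r(t)))$, it reads

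$$
\begin{cases}
dz(t)=\Big[Az(t)+\displaystyle\int_0^tB(t-s)z(s)\,ds+f(t,x(t-\rho(t)))+Lu(t)\Big]dt+\sigma(t)\,dB^H(t), & 0\le t\le T,\\
x(t)=\varphi(t), & -\tau\le t\le0.
\end{cases}\tag{1}
$$

The state and the control take values in real separable Hilbert spaces $X\ne\{0\}$ and $U$, and the delays $r,\rho:[0,T]\to[0,\tau]$ are continuous, with $\tau>0$. Let $C_1$ and $C_3$ be Lipschitz constants of $f$ and $g$, and let $D$ be the supremum on $[0,T]$ of the norm of the resolvent operator. Let $M_L$ and $M_W$ bound the norms of $L$ and of the inverse of the linear control operator. The smallness condition of that paper can be written as

$$
(C_3^2+D^2C_1^2T^2)(1+\kappa^2)<\tfrac14,\qquad\text{where }\ \kappa=DM_LM_W\sqrt T.\tag{2}
$$

We assume throughout that $C_3<1$, and we put

$$
\mu=\frac{C_3}{1-C_3},\qquad a=\frac{DC_1T}{1-C_3}.
$$

We prove that (2) can be replaced by $\kappa^2\Phi(\mu,a)<1$, where $\Phi$ is the explicit function (3) below. Whenever $\kappa^2\Phi(\mu,a)>1$, we construct an uncontrollable system that satisfies all the other hypotheses. The table shows three special cases, with

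$$
c_*=\log\tfrac32+\tfrac{2\pi}{9\sqrt3}-\tfrac16=0.6418\ldots
$$

| Case | Quantity | Bound required by (2) | Sharp threshold |
|---|---|---|---|
| $C_1=0$, $\kappa>1$ | $C_3$ | $1/(2\sqrt{1+\kappa^2})$ | $1/(1+\kappa)$ |
| $C_3=0$, $1<\kappa^2\le2.7$ | $DC_1T$ | $1/(2\sqrt{1+\kappa^2})$ | $c_*\kappa^2/(\kappa^2-1)$ |
| $C_3=0$, $\kappa\to\infty$ | $DC_1T$ | $(1/2+o(1))/\kappa$ | $(\sqrt3+o(1))/\kappa$ |

Our counterexamples use memory and delays. If both are absent, $A$ is skew-adjoint and $0<a\le\pi$, the optimal condition is instead $\kappa^2(1-\frac{\sin a}{a})<2$.

Optimality refers to the class of all systems with given constants, so an individual system may be controllable beyond the threshold. We do not decide the case $\kappa^2\Phi=1$. Like the control of Boufoussi and Mouchtabih (2018), our controls may depend on the whole path of the noise.

Section 2 recalls the tools we need and solves the extremal problem behind $\Phi$. Section 3 states the theorems and proves the positive assertions. Section 4 contains the counterexamples and an application.

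## 2. Preliminaries

Let $B^H$ be a fractional Brownian motion in a real separable Hilbert space $Y$, with trace class covariance $Q$, on a complete probability space $(\Omega,\mathcal F,\mathbb P)$. The coefficient $\sigma$ takes values in the space $\mathcal L_2^0(Y,X)$ of $Q$-Hilbert–Schmidt operators. See Nualart (2006) for Wiener integrals with respect to fractional Brownian motion. The value of $H$ enters our arguments only through hypothesis $(\mathcal H.5)$ below.

We give $D(A)$ the graph norm and assume the following.

- $(\mathcal H.1)$ $A$ generates a $C_0$-semigroup on $X$.
- $(\mathcal H.2)$ Each $B(t)$ is bounded from $D(A)$ to $X$. For $y\in D(A)$ we have $B(\cdot)y\in W^{1,1}([0,\infty),X)$ and $\|\frac d{dt}B(t)y\|\le c(t)\|y\|_{D(A)}$, with a fixed locally integrable function $c$.

Under these hypotheses there is a unique resolvent operator (Grimmer, 1982; Desch et al., 1984). This is a strongly continuous family $R(t)\in\mathcal L(X)$ with $R(0)=I$ such that, for $y\in D(A)$, the function $R(\cdot)y$ is $C^1$ in $X$, is continuous in $D(A)$, and satisfies

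$$
R'(t)y=AR(t)y+\int_0^tB(t-s)R(s)y\,ds=R(t)Ay+\int_0^tR(t-s)B(s)y\,ds.
$$

We use Ekeland's variational principle in the following form.

**Theorem 1** (Ekeland, 1974). *Let $J\ge0$ be a continuous function on a Banach space. For every $u_0$ and every $c>0$ there is $u$ such that $J(u)+c\|u-u_0\|\le J(u_0)$ and $J(u')\ge J(u)-c\|u'-u\|$ for all $u'$.*

We now define $\Phi$. For $x,y\ge0$ and $0\le m\le\beta\le1$, put

$$
\Delta(x,y)=x-y+2\sqrt{x^2+xy+y^2},\qquad
w_\beta(m)=\min\Big\{1+m,\ \Delta(\beta^2-m^2,1-\beta^2)^{1/2}\Big\}.
$$

Since $\Delta(x,y)\ge x+y$, we have $w_\beta(m)\ge\sqrt{1-m^2}$. For $0\le\mu<1$ and $a>0$, set

$$
\Theta(\beta)=\int_\mu^\beta\frac{dm}{w_\beta(m)},\qquad
\Phi(\mu,a)=\mu^2+\int_\mu^12\beta\Big(1-\frac{\Theta(\beta)}a\Big)_+d\beta.\tag{3}
$$

If $a=0$ or $\mu\ge1$, set $\Phi(\mu,a)=\min(1,\mu)^2$.

For $0\le h\le\min(1,m)$, write

$$
S(m,h)=\sqrt{1-h^2}+\sqrt{m^2-h^2}.
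$$

This is the longest possible base of a triangle with height $h$ whose other sides are $1$ and $m$.

**Definition 2.** A pair of functions $(m,h)$ on $[0,1]$ is *admissible* if $m$ is absolutely continuous, $m(0)=\mu$, $h$ is measurable, and almost everywhere

$$
0\le h\le\min(1,m),\qquad 0\le m'\le a\,S(m,h).
$$

**Lemma 3.** *Let $0\le\mu\le1$ and $a\ge0$. The maximum of $\int_0^1h^2\,ds$ over admissible pairs is $\Phi(\mu,a)$. It is attained by a continuous pair with $m\le1$ and $m'=aS(m,h)$.*

**Proof.** If $a=0$ or $\mu=1$, the pair $m=h=\mu$ is optimal. Assume that $a>0$ and $\mu<1$.

**Step 1. A pointwise minimization.** For $0\le m\le\beta\le1$ with $m<1$, let

$$
\ell_\beta(m)=\min_{0\le h\le m}\frac{\beta^2-h^2}{S(m,h)}.
$$

Put $d=\beta^2-m^2$, $d'=1-\beta^2$ and $b=d+d'=1-m^2$. As $h$ decreases from $m$ to $0$, the quantity $w=S(m,h)$ increases from $\sqrt b$ to $1+m$, and $\sqrt{1-h^2}=(w^2+b)/(2w)$. The quotient therefore equals

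$$
\frac w4+\frac{d-d'}{2w}+\frac{b^2}{4w^3}.
$$

Its derivative has the sign of $w^4-2(d-d')w^2-3b^2$, which changes once, from negative to positive, at $w^2=\Delta(d,d')\ge b$. So there is a unique minimizer $h_\beta(m)$, determined by $S(m,h_\beta(m))=w_\beta(m)$. It is continuous in $m$. Moreover $h_1(m)\to1$ as $m\to1$, since $w_1(m)\to0$.

For $m\le\beta<\beta'\le 1$, testing each minimum with the other minimizer gives

$$
\frac{\beta'^2-\beta^2}{w_{\beta'}(m)}\le\ell_{\beta'}(m)-\ell_\beta(m)\le\frac{\beta'^2-\beta^2}{w_\beta(m)}.
$$

Since $\ell_m(m)=0$, it follows that $\ell_\beta(m)=\int_m^\beta2t\,dt/w_t(m)$. By Fubini's theorem,

$$
\int_\mu^\beta\ell_\beta(m)\,dm=\int_\mu^\beta2t\,\Theta(t)\,dt.
$$

**Step 2. The upper bound.** Let $(m,h)$ be admissible and let $\beta=\min(1,m(1))$. Then $h\le\beta$ almost everywhere, and $\beta^2-h^2\ge\ell_\beta(m)m'/a$ where $m<\beta$. Integrating, we get

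$$
\int_0^1h^2\,ds\le\beta^2-\frac1a\int_\mu^\beta\ell_\beta(m)\,dm
=\mu^2+\int_\mu^\beta2t\Big(1-\frac{\Theta(t)}a\Big)dt\le\Phi(\mu,a).\tag{4}
$$

**Step 3. An extremal pair.** The function $\Theta$ is continuous by dominated convergence. It is also nondecreasing. Indeed, $\Theta(\beta)=\int_{\mu/\beta}^1\beta\,dx/w_\beta(\beta x)$, and

$$
\frac{w_\beta(\beta x)}\beta=\min\Big\{\beta^{-1}+x,\ \Delta(1-x^2,\beta^{-2}-1)^{1/2}\Big\}
$$

is nonincreasing in $\beta$, because $\partial_y\Delta=-1+(x+2y)/\sqrt{x^2+xy+y^2}\ge0$.

Let $\beta$ be the largest point of $[\mu,1]$ with $\Theta(\beta)\le a$. For $0\le s\le\Theta(\beta)/a$, define $m(s)$ by $\int_\mu^{m(s)}dx/w_\beta(x)=as$, and put $h=h_\beta(m)$. If $\Theta(\beta)<a$, then $\beta=1$, and we continue with $m=h=1$. This pair has the stated properties, and both inequalities in (4) are equalities for it. ∎

## 3. Main Results

We impose the following further hypotheses.

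- $(\mathcal H.3)$ $f:[0,T]\times X\to X$ is Borel, $f(\cdot,0)$ is bounded, and $\|f(t,x)-f(t,y)\|\le C_1\|x-y\|$.
- $(\mathcal H.4)$ $g:[0,T]\times X\to X$ is continuous, and $\|g(t,x)-g(t,y)\|\le C_3\|x-y\|$ with $C_3<1$.
- $(\mathcal H.5)$ The integral $Z(t)=\int_0^tR(t-s)\sigma(s)\,dB^H(s)$ exists, and $Z\in\mathcal C([0,T],L^2(\Omega,X))$.
- $(\mathcal H.6)$ $\|L\|\le M_L$. The operator $Wu=\int_0^TR(T-s)Lu(s)\,ds$ maps $L^2([0,T],U)$ onto $X$, and its inverse with values in $L^2([0,T],U)/\ker W$ has norm at most $M_W$.

These are the hypotheses of Boufoussi and Mouchtabih (2018), with the measurability of $f$ made explicit and with $C_3<1$ in place of (2). We have also replaced their assumptions on $\sigma$ by the only consequence we need. They derive $(\mathcal H.5)$ for $H<1/2$ when $\sigma$ is Hölder continuous of order greater than $1/2-H$ and $A\sigma\in L^2([0,T],\mathcal L_2^0)$.

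By duality, the condition on $W$ is equivalent to

$$
\int_0^T\|L^*R(t)^*y\|^2dt\ge M_W^{-2}\|y\|^2\qquad(y\in X).\tag{5}
$$

Since $D=\sup_{[0,T]}\|R(t)\|$, this implies $\kappa\ge1$. We take $\varphi\in\mathcal C([-\tau,0],L^2(\Omega,X))$ and $u\in L^2([0,T],L^2(\Omega,U))$.

**Definition 4.** A *mild solution* of (1) is a process $x\in\mathcal C([-\tau,T],L^2(\Omega,X))$ that equals $\varphi$ on $[-\tau,0]$ and satisfies, on $[0,T]$,

$$
x(t)=\zeta(t)-g(t,x(t-r(t)))+\int_0^tR(t-s)\big[Lu(s)+f(s,x(s-\rho(s)))\big]ds,\tag{6}
$$

where $\zeta(t)=R(t)[\varphi(0)+g(0,\varphi(-r(0)))]+Z(t)$. The system is *controllable* if for every $\varphi$ and every $x_1\in X$ there is a control $u$, not necessarily adapted, with $x(T)=x_1$ almost surely.

**Theorem 5.** *Suppose that $(\mathcal H.1)$–$(\mathcal H.6)$ hold and that*

$$
\kappa^2\,\Phi(\mu,a)<1.\tag{7}
$$

*Then (1) is controllable. Moreover, every $x_1\in L^2(\Omega,X)$ can be reached. If $x^0$ is the solution for $u=0$, the infimum of the norms of the controls that reach $x_1$ is at most*

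$$
\frac{M_W}{1-\kappa\sqrt{\Phi(\mu,a)}}\,\big(\mathbb E\|x_1-x^0(T)\|^2\big)^{1/2}.
$$

**Theorem 6.** *Let $T,\tau,M_L,M_W>0$, $D\ge1$, $C_1\ge0$ and $0\le C_3<1$ satisfy $\kappa^2\Phi(\mu,a)>1$. Then there is a system (1) satisfying $(\mathcal H.1)$–$(\mathcal H.6)$ with these constants that is not controllable. It is linear and finite-dimensional, its coefficients and delays are smooth, and one coordinate of $x(T)$ does not depend on the control. The coefficient $\sigma$ may be any constant.*

For the next theorem, call (1) *conservative* if $A$ is skew-adjoint, $B=0$ and $r=\rho=0$. In that case $D=1$.

**Theorem 7.** *Fix $T,M_L,M_W,C_1$ and $C_3<1$, and consider all conservative systems satisfying $(\mathcal H.1)$–$(\mathcal H.6)$ with these constants.*

*(i) If $0<a\le\pi$, they are all controllable if and only if $\kappa^2\big(1-\frac{\sin a}a\big)<2$.*

*(ii) Let $\kappa^2=n/(n-1)$ for an integer $n\ge2$. They are all controllable if $a^2<\pi^2(n-1)(2n-1)/6$. Some of them are not controllable if $a^2\ge\pi^2(n^2-1)/3$.*

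Part (i) gives the exact conservative threshold for every $\kappa^2\ge2$. Part (ii) locates it at $a=\pi n/\sqrt3+O(1)$ along a sequence $\kappa\to1$.

We first reduce the positive assertions to a linear estimate. Let $F,G:[0,T]\to\mathcal L(X)$ be strongly Borel, with $\|F(t)\|\le C_1$ and $\|G(t)\|\le C_3$. Consider

$$
\xi(t)=-G(t)\xi(t-r(t))+\int_0^tR(t-s)\big[Lv(s)+F(s)\xi(s-\rho(s))\big]ds,\qquad \xi=0\ \text{ on }[-\tau,0].\tag{8}
$$

The right-hand sides of (6) and (8) are contractions for the norm $\sup_te^{-\omega t}\|x(t)\|$ when $C_3+DC_1/\omega<1$. Hence (6) has a unique continuous solution and (8) has a unique bounded Borel solution. Write $\Lambda v=\xi(T)$.

The use of Theorem 1 to obtain surjectivity below follows Ekeland (2011). Smoothing Lipschitz maps by convolution is also classical; see Benyamini and Lindenstrauss (2000).

**Lemma 8.** *Consider (6) as a deterministic equation in separable Hilbert spaces. Assume that $R$ is strongly continuous, that $f,g$ satisfy $(\mathcal H.3)$–$(\mathcal H.4)$, and that $\varphi,\zeta$ are continuous with $\zeta(0)=\varphi(0)+g(0,\varphi(-r(0)))$. Let $\Gamma(u)=x(T)$. Suppose that for some $c>0$,*

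$$
\|\Lambda^*y\|\ge c\|y\|\quad\text{for all }y\text{ and all }F,G\text{ as above.}
$$

*Then $\Gamma$ is onto, and $\inf\{\|u\|:\Gamma(u)=x_1\}\le\|x_1-\Gamma(0)\|/c$ for every $x_1$.*

**Proof.** Let $d\ge0$ be a bounded Borel function that vanishes on $[-\tau,0]$. Gronwall's lemma, applied to its running supremum, shows that

$$
d(t)\le\varepsilon+C_3\,d(t-r(t))+DC_1\!\int_0^t\! d(s-\rho(s))\,ds\ \text{ on }[0,T]
\quad\Longrightarrow\quad d\le\frac{\varepsilon e^a}{1-C_3}.\tag{9}
$$

In particular, the solution $x_u$ is a Lipschitz function of $u$ for the supremum norm. Put $J(u)=\|\Gamma(u)-x_1\|$ and fix $0<c'<c$.

**Step 1. Differentiable coefficients.** Suppose that $f(t,\cdot)$ and $g(t,\cdot)$ are Gâteaux differentiable. Given $u$, let $F(t)$ and $G(t)$ be their derivatives at $x_u(t-\rho(t))$ and $x_u(t-r(t))$. These are strongly Borel, being limits of difference quotients. Let $\xi$ solve (8) for a given $v$, and let $\varepsilon_n\downarrow0$.

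The functions $\xi_n=(x_{u+\varepsilon_nv}-x_u)/\varepsilon_n$ are uniformly bounded. With $x_u,\xi_n,\xi$ evaluated at $t-r(t)$, we have

$$
\big\|\varepsilon_n^{-1}\big(g(t,x_u+\varepsilon_n\xi_n)-g(t,x_u)\big)-G(t)\xi\big\|\le C_3\|\xi_n-\xi\|+o(1),
$$

and similarly for $f$. By Fatou's lemma, $d=\limsup_n\|\xi_n-\xi\|$ satisfies the premise of (9) with $\varepsilon=0$. Thus $\Lambda v$ is the derivative of $\Gamma$ at $u$ in the direction $v$.

Given $u_0$, choose $u$ by Theorem 1 with constant $c'$. Suppose that $J(u)>0$, and let $y=(\Gamma(u)-x_1)/J(u)$. Then $\langle y,\Lambda v\rangle\ge-c'\|v\|$ for all $v$, so $\|\Lambda^*y\|\le c'<c$, a contradiction. Hence $J(u)=0$ and $c'\|u-u_0\|\le J(u_0)$.

**Step 2. Lipschitz coefficients.** Let $\mathcal N$ be a nondegenerate centred Gaussian measure on $X$, and put

$$
f_n(t,x)=\int f(t,x+y/n)\,\mathcal N(dy).
$$

Define $g_n$ in the same way, and add a constant to it so that it agrees with $g$ at $(0,\varphi(-r(0)))$. These functions satisfy $(\mathcal H.3)$–$(\mathcal H.4)$ with the same Lipschitz constants, and they converge uniformly to $f$ and $g$.

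By the Cameron–Martin formula, at every point they have directional derivatives along the Cameron–Martin space, and these are linear in the direction. That space is dense and the functions are Lipschitz, so they are Gâteaux differentiable. By (9), the corresponding maps $\Gamma_n$ converge to $\Gamma$ uniformly in $u$.

Step 1 applied to $\Gamma_n$ now gives, for every $u_0$ and $\varepsilon>0$, a control $u_1$ with

$$
J(u_1)\le\varepsilon,\qquad c'\|u_1-u_0\|\le J(u_0)+\varepsilon.
$$

Start from $u_0=0$ and repeat this with errors $2^{-k}\varepsilon$, $k\ge1$. The controls form a Cauchy sequence, and its limit satisfies $J(u)=0$ and $c'\|u\|\le J(0)+2\varepsilon$. Since $\varepsilon>0$ and $c'<c$ are arbitrary, the lemma follows. ∎

**Proof of Theorem 5.** Since $\kappa\ge1$, condition (7) forces $\mu<1$.

**Step 1. Reduction to a deterministic equation.** Let $\mathcal G$ be generated by $x_1$ and by the values of $B^H$ and $\varphi$ at rational times. The spaces $L^2(\Omega,\mathcal G;X)$ and $L^2(\Omega,\mathcal G;U)$ are separable. Let $R,L,f,g$ act on them pointwise. Strong continuity of $R$, hypotheses $(\mathcal H.3)$–$(\mathcal H.4)$, inequality (5) and all the constants are preserved. By $(\mathcal H.5)$, equation (6) is then of the type considered in Lemma 8. We call the new spaces $X$ and $U$ again. It remains to prove that, for $\|y\|=1$,

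$$
\|\Lambda^*y\|\ge\big(1-\kappa\sqrt{\Phi(\mu,a)}\big)/M_W.\tag{10}
$$

**Step 2. The adjoint equation.** Put $\theta(t)=t-r(t)$ for $t>0$. For $t\le0$ put $\theta(t)=t$ and $G(t)=0$. Let $G_0=I$ and

$$
G_j(t)=(-1)^jG(t)G(\theta(t))\cdots G(\theta^{j-1}(t)).
$$

Let $b(s)$ be the bracket in (8). Iterating the neutral term gives $\xi(t)=\int_0^TK(t,s)b(s)\,ds$, where

$$
K(t,s)=\sum_{j\ge0}G_j(t)R(\theta^j(t)-s)\,1_{\{s<\theta^j(t)\}}.
$$

This kernel vanishes for $s\ge t$. It satisfies $\|K(t,s)\|\le D/(1-C_3)$, and $\|K(T,s)-R(T-s)\|\le\mu D$ for $s<T$.

We have $b=Lv+\mathcal Vb$, where $\mathcal V$ is the Volterra operator on $L^2([0,T],X)$ with bounded kernel $F(t)K(t-\rho(t),s)$. Therefore $I-\mathcal V$ is invertible, and $\Lambda^*y=L^*\psi$, where

$$
\psi(s)=K(T,s)^*y+\int_s^TK(t-\rho(t),s)^*F(t)^*\psi(t)\,dt.\tag{11}
$$

The adjoint kernels are strongly measurable because $X$ is separable. For $0\le s\le1$, set

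$$
\alpha(s)=D^{-1}R(Ts)^*y,\qquad\phi(s)=D^{-1}\psi(T-Ts),\qquad m(s)=\mu+a\int_0^s\|\phi(t)\|\,dt.
$$

Then $\|\alpha\|\le1$, and (11) gives $\|\phi-\alpha\|\le m$ almost everywhere.

**Step 3. The triangle with vertices $0,\alpha,\phi$.** Let $\eta(s)$ be the point of the segment $[0,\phi(s)]$ nearest to $\alpha(s)$, and put $h=\|\alpha-\eta\|$. The inequality for projections onto convex sets, applied at the two endpoints, yields

$$
h^2+\|\eta\|^2\le\|\alpha\|^2\le1,\qquad h^2+\|\phi-\eta\|^2\le\|\phi-\alpha\|^2\le m^2.
$$

Hence $h\le\min(1,m)$ and $m'=a(\|\eta\|+\|\phi-\eta\|)\le aS(m,h)$. So $(m,h)$ is admissible, and $\int_0^1h^2ds\le\Phi(\mu,a)$ by Lemma 3.

Since $\eta$ lies on the segment, $\|L^*\alpha\|\le\|L^*\phi\|+M_Lh$. Take norms in $L^2(0,1)$, multiply by $D\sqrt T$ and use (5). This gives

$$
M_W^{-1}\le\|\Lambda^*y\|+DM_L\sqrt{T\,\Phi(\mu,a)},
$$

which is (10). ∎

**Remark 9.** Condition (2) implies (7). Indeed, (2) gives

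$$
k:=C_3+DC_1T<\big(2(1+\kappa^2)\big)^{-1/2}\le(1+\kappa)^{-1}.
$$

Every admissible pair satisfies $m(1)\le\mu+a(1+m(1))$, and so $h\le m(1)\le k/(1-k)<1/\kappa$.

**Remark 10.** We verify the table of Section 1. The first row follows from $\Phi(\mu,0)=\min(1,\mu)^2$.

For the other rows, let $\mu=0$. By (3), $\Phi(0,a)$ is strictly increasing in $a$. For $m\le1/2$ we have $w_1(m)=1+m$ and $\ell_1(m)=1/(1+m)$. For $m\ge1/2$ we have $w_1(m)=\sqrt{3(1-m^2)}$ and $\ell_1(m)=\frac4{3\sqrt3}\sqrt{1-m^2}$. Thus $\int_0^1\ell_1\,dm=c_*$, and

$$
\Phi(0,a)=1-\frac{c_*}a\qquad\text{for }\ a\ge\Theta(1)=\log\tfrac32+\tfrac\pi{3\sqrt3}=1.0100\ldots
$$

This gives the second row, since $c_*\kappa^2/(\kappa^2-1)>\Theta(1)$ when $1<\kappa^2\le2.7$.

Finally, the pair $m=h=\sin(as)$ is admissible for $a\le\pi/2$, while every admissible pair has $h\le e^{as}-1$. Hence $\Phi(0,a)\sim a^2/3$ as $a\to0$, which gives the third row.

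**Proof of the positive assertions of Theorem 7.** By Step 1 of the previous proof and Lemma 8, it suffices to bound $\|\Lambda^*y\|$ from below, uniformly in $F$, $G$ and unit vectors $y$.

**Step 1. A curve on the sphere.** Here $R$ is a unitary group, and $K(t,s)=(I+G(t))^{-1}R(t-s)$ for $s<t$. By (11), the function $\phi(s)=R(Ts)\psi(T-Ts)$ satisfies $\|\phi(0)\|\ge1/2$ and $\|\phi'\|\le a\|\phi\|$. Hence $\|\phi\|\ge e^{-a}/2$, and $\eta=\phi/\|\phi\|$ is a curve on the unit sphere with speed at most $a$. Put

$$
P(s)=M_L^{-1}L^*R(Ts)^*,\qquad\lambda=\sup_{\|y'\|=1}\int_0^1\langle y',\eta(s)\rangle^2ds.
$$

Split a unit vector $y'$ into its components along $\eta(s)$ and orthogonal to it. Since $\|P(s)\|\le1$, inequality (5) gives

$$
\kappa^{-1}\le\|Py'\|_{L^2}\le\|P\eta\|_{L^2}+\Big(1-\int_0^1\langle y',\eta\rangle^2ds\Big)^{1/2}.
$$

Consequently,

$$
\|\Lambda^*y\|=M_L\sqrt T\,\|P\phi\|_{L^2}\ge\tfrac12e^{-a}M_L\sqrt T\,\big(\kappa^{-1}-\sqrt{1-\lambda}\big).
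$$

It is therefore enough to show that $\lambda\ge\lambda_0>1-\kappa^{-2}$, with $\lambda_0$ depending only on the constants. By the Cauchy–Schwarz inequality, every $c\in L^2(0,1)$ satisfies

$$
\Big\|\int_0^1c(s)\eta(s)\,ds\Big\|^2\le\lambda\int_0^1c(s)^2ds.\tag{12}
$$

**Step 2. Case (i).** Since $a\le\pi$, we have $\langle\eta(s),\eta(t)\rangle\ge\cos(a(s-t))$, and the function $c(s)=\cos(a(s-\frac12))$ is nonnegative. The left side of (12) is then at least

$$
\int_0^1\!\!\int_0^1 c(s)c(t)\cos(a(s-t))\,ds\,dt=\Big(\int_0^1c^2ds\Big)^2.
$$

Hence $\lambda\ge\int_0^1c^2ds=\frac12(1+\frac{\sin a}a)$. This exceeds $1-\kappa^{-2}$ by assumption.

**Step 3. Case (ii).** We use a Fourier argument in the manner of Li and Yau (1983). Let $\eta_j$, $j\ge0$, be the coefficients of $\eta$ in the orthonormal cosine basis of $L^2(0,1)$. Then $\sum\|\eta_j\|^2=1$ and $\sum\pi^2j^2\|\eta_j\|^2\le a^2$, while $\|\eta_j\|^2\le\lambda$ by (12). Therefore

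$$
n^2-\frac{a^2}{\pi^2}\le\sum_{j<n}(n^2-j^2)\|\eta_j\|^2\le\lambda n\Big(n^2-\frac{(n-1)(2n-1)}6\Big).
$$

The assumption on $a$ now gives $\lambda\ge\lambda_0>1/n=1-\kappa^{-2}$. ∎

## 4. Examples

### 4.1. Proof of Theorem 6

We discretize the extremal triangles of Lemma 3 and realize them in mutually orthogonal planes. The orthogonality lets us keep both $\|R\|\le D$ and (5).

If $C_3>1/2$, replace it by $1/2$, which leaves $\Phi=1$ unchanged. Thus $\mu\le1$. Let $(m,h)$ be the extremal pair of Lemma 3, and put $w(s)=S(m(s),h(s))$. Then $w$ is continuous, $m'=aw$ and $0\le w\le1+m\le2$.

Let $N$ be a large integer, with $\delta=T/N\le\tau$. Choose a smooth, even, $\delta$-periodic function $\chi:\mathbb R\to[0,1]$ that vanishes within distance $\delta/N$ of $\delta\mathbb Z$ and equals $1$ at distance at least $2\delta/N$ from it. Put

$$
\delta'=\int_0^\delta\chi^2dt,\qquad\gamma=DC_1\delta'.
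$$

As $N\to\infty$ we have $N\delta'\to T$ and $N\gamma/(1-C_3)\to a$.

**Step 1. Discretization.** Starting from $\nu_0=1$ and $m_0=0$, define

$$
k_i=\min\{w(i/N),1+m_i\},\qquad\nu_{i+1}=C_3\nu_i+\gamma k_i,\qquad m_{i+1}=m_i+\nu_{i+1}\qquad(0\le i<N).\tag{13}
$$

We have $m_i>0$ for $i\ge1$. This is clear if $C_3>0$. If $C_3=0$, then $k_0=1$, and $C_1>0$ because $\Phi>0$.

The recursion gives $0\le\nu_i\le2^{-i}+O(1/N)$ and, after summation,

$$
m_i=\mu(1-\nu_i)+\frac\gamma{1-C_3}\sum_{l<i}k_l.
$$

We compare this with $m(i/N)=\mu+\frac aN\sum_{l<i}w(l/N)+o(1)$, where the error is uniform in $i$. Since $w\le1+m$, we have

$$
0\le w(l/N)-k_l\le|m_l-m(l/N)|.
$$

The first of these inequalities gives the first bound below. The second, with the discrete Gronwall lemma, gives the other:

$$
m_i\le1+o(1),\qquad|m_i-m(i/N)|\le2^{-i}+o(1),\qquad\text{uniformly in }i.\tag{14}
$$

Let $h_i$ be the largest number in $[0,\min(1,m_i)]$ with $S(m_i,h_i)\ge k_i$. It exists because $S(m_i,0)=1+m_i$. Put

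$$
p_i=\sqrt{1-h_i^2},\qquad q_i=\sqrt{m_i^2-h_i^2},
$$

and choose $\vartheta_i\in[0,1]$ with $\vartheta_i(p_i+q_i)=k_i$. Note that $h_0=q_0=0$.

Fix $s\in(0,1)$ and let $i=\lfloor Ns\rfloor$. By (14), $m_i\to m(s)$ and $k_i\to w(s)$. If $0\le h'<h(s)$, then $S(m(s),h')>w(s)$, so $h_i\ge h'$ for large $N$. Fatou's lemma yields

$$
\liminf_{N\to\infty}\frac1N\sum_{i<N}h_i^2\ge\int_0^1h^2ds=\Phi(\mu,a).\tag{15}
$$

**Step 2. The linear part.** Let

$$
X=U=V\oplus V_0\oplus\dots\oplus V_{N-1}
$$

be an orthogonal sum, where $V$ has orthonormal basis $e_0,\dots,e_{N-1}$ and each $V_l$ has dimension $2N$. Let $e'_0,\dots,e'_{2N-1}$ be an orthonormal basis of $V_0$. Put $L=M_L\Pi$, where $\Pi$ is the orthogonal projection onto $V^\perp$.

For $0\le i<N$, define $P_i\in\mathcal L(X)$ on $V$ by

$$
P_ie_j=\begin{cases}
p_ie_i+h_ie_i', & j=0,\\
(q_{i+j}e_{i+j}-h_{i+j}e'_{i+j})/m_{i+j}, & j\ge1,\ i+j<N,\\
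e'_{i+j}, & i+j\ge N.
\end{cases}
$$

Let $P_i$ vanish on $V_i$, and let it map $V_l$ isometrically onto $V_{(l-i)\bmod N}$ for $l\ne i$. For fixed $i$, the vectors $P_ie_j$ are orthonormal and lie in $V\oplus V_0$, while $P_i(V^\perp)$ is orthogonal to $V\oplus V_0$. Hence $\|P_i\|=1$.

Choose a smooth function $\chi_0:[0,T]\to[0,1]$ that equals $1$ near $0$ and is supported in $[0,\delta/N)$. Set

$$
R(t)=\chi_0(t)I+D\chi(t)P_i^*\qquad\text{for }i\delta\le t\le(i+1)\delta.
$$

Then $R$ is smooth on $[0,T]$, $R(0)=I$, $R'(0)=0$ and $\sup\|R\|=D$.

Take $A=0$, and let $B$ be the smooth solution on $[0,T]$ of the Volterra equation

$$
B(t)+\int_0^tB(t-s)R'(s)\,ds=R''(t).
$$

Extend $B$ to a smooth compactly supported function on $[0,\infty)$, so that $(\mathcal H.1)$–$(\mathcal H.2)$ hold. Integration gives $R'(t)=\int_0^tB(t-s)R(s)\,ds$. By uniqueness, $R$ is the resolvent operator on $[0,T]$. Since $R$ is smooth, $(\mathcal H.5)$ holds for every constant $\sigma$.

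**Step 3. Verification of $(\mathcal H.6)$.** The supports of $\chi_0$ and $\chi$ are disjoint, so

$$
\int_0^T\|L^*R(t)^*y\|^2dt\ge D^2M_L^2\,\delta'\sum_{i<N}\|\Pi P_iy\|^2.
$$

For each $i$, the images under $\Pi P_i$ of the lines $\mathbb Re_j$ and of the spaces $V_l$ are mutually orthogonal. The last sum is therefore a diagonal quadratic form. Its eigenvalues are

$$
\sum_{i<N}h_i^2\ \text{ on }e_0,\qquad j+\sum_{i=j}^{N-1}\frac{h_i^2}{m_i^2}\ \text{ on }e_j\ (j\ge1),\qquad N-1\ \text{ on each }V_l.
$$

Each of them is at least $(1-o(1))\sum_ih_i^2$, by (14) and because $h_i\le1$ and $h_0=0$. By (15), the integral is at least $D^2M_L^2T(\Phi(\mu,a)-o(1))\|y\|^2$. Since $\kappa^2\Phi(\mu,a)>1$, inequality (5) holds for large $N$. Fix such an $N$.

**Step 4. The delayed terms.** Put $t_i=T-i\delta$ and $e_N=0$. Define

$$
g(t,x)=-C_3\sum_{j<N}\langle x,e_{j+1}\rangle e_j,\qquad
f(t,x)=C_1\vartheta_i\chi(t)\langle x,e_{i+1}\rangle e_i\quad\text{for }t\in[t_{i+1},t_i].
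$$

These functions satisfy $(\mathcal H.3)$–$(\mathcal H.4)$. Take $r\equiv\delta$. Choose a smooth function $\rho$ with values in $[0,\delta]$ such that $t-\rho(t)=t_{i+1}$ whenever $t\in[t_{i+1},t_i]$ and $\chi(t)\ne0$.

Let $\xi$ be the difference of two solutions with the same initial process and the same noise, and let $v$ be the difference of their controls. Write

$$
\xi_j=\langle\xi(t_j),e_j\rangle,\qquad v_i=D\int_{t_{i+1}}^{t_i}\chi(s)\langle Lv(s),e_i'\rangle\,ds,
$$

so that $\xi_N=0$. Subtract the two equations (6) at time $t_j$ and take the scalar product with $e_j$. The term $\chi_0I$ contributes nothing, because $L^*e_j=0$ and $f(s,\cdot)=0$ wherever $\chi_0(t_j-s)\ne0$. For $s\in[t_{i+1},t_i]$ with $i\ge j$, the remaining part of $R(t_j-s)^*e_j$ is $D\chi(s)P_{i-j}e_j$. We obtain

$$
\xi_0-C_3\xi_1=\sum_{i=0}^{N-1}\big(\gamma\vartheta_ip_i\xi_{i+1}+h_iv_i\big),
$$

$$
\xi_j-C_3\xi_{j+1}=\sum_{i=j}^{N-1}\frac{\gamma\vartheta_iq_i\xi_{i+1}-h_iv_i}{m_i}\qquad(1\le j<N).
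$$

Multiply the equation with index $j$ by $\nu_j$ and add. Since $\nu_1+\dots+\nu_i=m_i$ and $h_0=q_0=0$, all the terms $v_i$ cancel. What remains is

$$
\xi_0+\sum_{i<N}(\nu_{i+1}-C_3\nu_i)\,\xi_{i+1}=\gamma\sum_{i<N}k_i\,\xi_{i+1}.
$$

By (13), this says that $\xi_0=0$. Thus $\langle x(T),e_0\rangle$ does not depend on the control, and the targets $0$ and $e_0$ cannot both be reached. ∎

### 4.2. Proof of the negative assertions of Theorem 7

Let $X=U=\mathbb R^n$, let $A$ be a skew-symmetric matrix, and let $e_0$ be a unit vector with $T\|Ae_0\|\le a$. Take any constant $\sigma$, and put

$$
Lu=M_L\big(u-\langle u,e_0\rangle e_0\big),\qquad g(t,x)=-C_3x,\qquad f(t,x)=-(1-C_3)\langle Ax,e_0\rangle e_0.
$$

The Lipschitz constant of $f$ is at most $C_1$. Since $z=(1-C_3)x$, the drift $Az+f+Lu$ is orthogonal to $e_0$, so the system is not controllable.

Let $\lambda$ be the maximum of $T^{-1}\int_0^T\langle y,R(t)e_0\rangle^2dt$ over unit vectors $y$. Then (5) holds exactly when $\kappa^2(1-\lambda)\ge1$. It remains to choose $A$ and $e_0$.

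For (i), take $n=2$ and let $R(t)$ be the rotation through the angle $at/T$. This is the harmonic oscillator, and $\lambda=\frac12(1+\frac{\sin a}a)$. So (5) holds whenever $\kappa^2(1-\frac{\sin a}a)\ge2$.

For (ii), let $A$ have the eigenvalues $\mathrm i\pi(2j-n-1)/T$, $1\le j\le n$. Choose $e_0$ with squared length $2/n$ in each rotation plane, and $1/n$ in the kernel if $n$ is odd. The frequencies differ by nonzero multiples of $2\pi/T$, so $\lambda=1/n$ and $\kappa^2(1-\lambda)=1$. Finally,

$$
T^2\|Ae_0\|^2=\frac{\pi^2}n\sum_{j=1}^n(2j-n-1)^2=\frac{\pi^2(n^2-1)}3\le a^2.\qquad∎
$$

### 4.3. A transport equation

Let $X=U=L^2(\mathbb R/\mathbb Z)$, let $A$ generate the translations, and take $B=0$ and $T=1$. Let $L$ be multiplication by the indicator of a set of measure $1/2$. The integral in (5) equals $\|y\|^2/2$, so we may take $D=M_L=1$ and $\kappa^2=2$. Let $f,g,\sigma$ satisfy $(\mathcal H.3)$–$(\mathcal H.5)$.

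Condition (2) requires $C_1^2+C_3^2<1/12$, so each constant must be below $0.289$. For arbitrary continuous delays, Theorem 5 gives controllability if $g=0$ and $C_1<2c_*=1.283\ldots$, and also if $f=0$ and $C_3<\sqrt2-1$. Without delays, Theorem 7 gives controllability whenever $C_1<\pi(1-C_3)$.

## 5. References

Ahmed, H.M., 2015. Controllability of impulsive neutral stochastic differential equations with fractional Brownian motion. IMA J. Math. Control Inform. 32, 781–794.

Benyamini, Y., Lindenstrauss, J., 2000. Geometric Nonlinear Functional Analysis, Vol. 1. American Mathematical Society, Providence.

Boufoussi, B., Mouchtabih, S., 2018. Controllability of neutral stochastic functional integro-differential equations driven by fractional Brownian motion with Hurst parameter lesser than 1/2. arXiv:1809.09482.

Desch, W., Grimmer, R., Schappacher, W., 1984. Some considerations for linear integrodifferential equations. J. Math. Anal. Appl. 104, 219–234.

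Eising, R., 1984. Between controllable and uncontrollable. Systems Control Lett. 4, 263–264.

Ekeland, I., 1974. On the variational principle. J. Math. Anal. Appl. 47, 324–353.

Ekeland, I., 2011. An inverse function theorem in Fréchet spaces. Ann. Inst. H. Poincaré Anal. Non Linéaire 28, 91–105.

Grimmer, R.C., 1982. Resolvent operators for integral equations in a Banach space. Trans. Amer. Math. Soc. 273, 333–349.

Lakhel, E.H., 2016. Controllability of neutral stochastic functional integro-differential equations driven by fractional Brownian motion. Stoch. Anal. Appl. 34, 427–440.

Lasiecka, I., Triggiani, R., 1991. Exact controllability of semilinear abstract systems with application to waves and plates boundary control problems. Appl. Math. Optim. 23, 109–154.

Li, P., Yau, S.-T., 1983. On the Schrödinger equation and the eigenvalue problem. Comm. Math. Phys. 88, 309–318.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, second edition. Springer, Berlin.

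Quinn, M.D., Carmichael, N., 1985. An approach to non-linear control problems using fixed-point methods, degree theory and pseudo-inverses. Numer. Funct. Anal. Optim. 7, 197–219.

Zhang, X., 2000. Exact controllability of semilinear evolution systems and its application. J. Optim. Theory Appl. 107, 415–432.
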